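\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Robust Fairness Audits, One Change at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neighborhood-based fairness audit compares the prediction for an individual with the predictions for the $k$ nearest individuals. Maity (2026) showed that moving the data changes such an audit by at most $L_\Phi M|R_i|$, where $L_\Phi$ is the Lipschitz constant of the aggregation, $M$ bounds the pairwise scores, and $R_i$ is the set of neighbors lost or gained. Maity also showed that $R_i$ is empty when the separation margin exceeds four times the perturbation radius. We obtain both results, with their original hypotheses and constants, from one classical device: changing the arguments of a function one at a time. Each proof takes a few sentences and uses no lemma. The earlier proofs are already elementary, so the gain is a modest one of length and structure. We also show that the audit bound can fail without the ordering convention adopted in Maity's appendix.
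\end{abstract}

\section{Introduction}

A model that decides on loans, bail, or medical care is individually fair if it treats comparable people comparably \cite{dwork2012}. A common check compares each person's prediction with the predictions for that person's nearest neighbors \cite{zemel2013}. The features that determine these neighbors are measured with error. An auditor therefore needs to know how far a reported score can move when the features move and the predictions do not.

Maity \cite{maity2026} answered this question in an arbitrary metric space. The central result of that paper, its Theorem~6, bounds the change in the audit of individual $i$ by the number of neighbors lost or gained:
\[
|A_i(X)-A_i(X')|\le L_\Phi M|R_i|.
\]
Its geometric companion, Theorem~3 there, says that no neighbor is lost if each point moves by at most $\varepsilon$ and the separation margin exceeds $4\varepsilon$. The two results are developed separately. One passes through bounds on perturbed distances and margins, and the other through a bound on the $\ell_1$ distance between score vectors.

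In this paper, we reach both by counting changes. A comparison of two distances has four arguments, and perturbing one costs at most $\varepsilon$. An audit score has $|R_i|/2$ arguments that need updating, and updating one costs at most $2L_\Phi M$. Multiplying the number of changes by the cost of one change gives the two theorems.

The paper makes the following contributions.
\begin{itemize}
\item We prove neighborhood invariance (Theorem~\ref{thm:neighborhood}) and the main audit bound (Theorem~\ref{thm:replacement}) by the same argument, with no intermediate statements.
\item We recover the probabilistic, mean aggregation, and volatility bounds of \cite{maity2026}, and observe that the argument needs no continuity of the aggregation operator.
\item We show by example why the score vectors must be aligned when the aggregation operator is not symmetric, and that the constant in the audit bound is attained.
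\end{itemize}

\section{Related Work}

\paragraph{Individual Fairness and Local Audits}
Individual fairness is due to Dwork et al.~\cite{dwork2012}, and a nearest neighbor consistency score appears in Zemel et al.~\cite{zemel2013}. The framework of Section~\ref{sec:framework} and the statements of all theorems and corollaries in Section~\ref{sec:stability} are Maity's \cite{maity2026}, as is the idea of matching scores by the identity of the neighbor. We know of no other published proof of the audit bound.

\paragraph{Stability of Nearest Neighbors}
Sumiya \cite[Theorem~1]{sumiya2026} and Yuan et al.~\cite[Appendix~A.6]{yuan2026} also prove the $4\varepsilon$ criterion. These are the shortest earlier proofs that we know, and both start from the fact that each distance changes by at most $2\varepsilon$. Maity and Das \cite[Section~4.2]{maitydas2026} use the analogous criterion for perturbations of the metric. In ranking, separation between order statistics controls the Hamming error of a top-$k$ set \cite{shah2015}, and deterministic bounds on that error from entrywise score errors are also known \cite{li2026}.

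\paragraph{Sensitivity and Bounded Differences}
Changing one argument at a time is the familiar hybrid, or telescoping, argument, and we claim no credit for it. The effect of a single change is the hypothesis of the method of bounded differences \cite{mcdiarmid1989} and the notion of sensitivity in differential privacy \cite{dwork2006}. Fleming and Yoshida \cite{fleming2024} use the same product of swap sensitivity and swap distance for algorithms. The device also gives a standard proof of the $2\varepsilon$ distance bound. Our contribution is to apply it directly to the two quantities that the theorems concern.

\section{Framework for Neighborhood-based Fairness Audits}
\label{sec:framework}

We recall the setting of \cite{maity2026} and fix an individual $i$ throughout.

\subsection{Local Fairness Audits}

Let $X=(x_1,\dots,x_n)$ be points of a metric space $(\mathcal M,d)$. Write $N_k(i)$ for the set of indices of the $k$ other individuals closest to $x_i$, with ties broken by a fixed rule. The remaining indices $j\ne i$ are the \emph{non-neighbors}. (The proofs in Section~\ref{sec:stability} are unchanged if $i$ may be its own neighbor.)

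A model $f$ and a pairwise fairness function $g$ give real scores $g_{ij}=g(f(x_i),f(x_j))$. Given an aggregation operator $\Phi:\mathbb R^k\to\mathbb R$ and a listing $j_1,\dots,j_k$ of $N_k(i)$, the \emph{local audit score} is
\[
A_i(X)=\Phi(g_{ij_1},\dots,g_{ij_k}).
\]

\subsection{Lipschitz Aggregation Operators}

\begin{definition}[Lipschitz Aggregation Operator]
The operator $\Phi$ is \emph{$L_\Phi$-Lipschitz} if $|\Phi(u)-\Phi(v)|\le L_\Phi\|u-v\|_1$ for all $u,v\in\mathbb R^k$.
\end{definition}

\paragraph{Examples.}
The arithmetic mean is $1/k$-Lipschitz, since $|\frac1k\sum_s(u_s-v_s)|\le\frac1k\|u-v\|_1$. Likewise, a weighted sum $\sum_s w_sz_s$ is Lipschitz with constant $\max_s|w_s|$. We do not assume that $\Phi$ is symmetric.

\section{Stability of Local Fairness Audits}
\label{sec:stability}

After describing the perturbations, we treat neighborhoods, then audit scores, then expectations. All proofs in this section are complete, and none relies on the appendix.

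\subsection{Geometric Perturbation Model}

\begin{definition}[Bounded Perturbation and Replacement Set]
A dataset $X'=(x_1',\dots,x_n')$ is an \emph{$\varepsilon$-bounded perturbation} of $X$ if $d(x_j,x_j')\le\varepsilon$ for every $j$. With $N_k'(i)$ the neighborhood of $i$ in $X'$, the \emph{replacement set} is $R_i=N_k(i)\triangle N_k'(i)$.
\end{definition}

The perturbed score $A_i(X')$ is computed from $N_k'(i)$ under two conventions, both taken from \cite{maity2026}.
\begin{itemize}
\item \emph{Predictions are fixed.} Each individual keeps its prediction, so the numbers $g_{ij}$ do not change.
\item \emph{Entries are matched by identity.} A neighbor that stays keeps its position in the list, and arriving neighbors fill the vacated positions in any order.
\end{itemize}
The second convention appears in the appendix of \cite{maity2026}, at the start of the proof of Theorem~6. It has no effect when $\Phi$ is symmetric, as are the mean, trimmed mean, median, and minimum. For general $\Phi$ the theorem is false without it (Appendix~\ref{app:order}).

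\begin{definition}[Local Separation Margin]
The \emph{margin} $\gamma_i$ is the minimum of $d(x_i,x_b)-d(x_i,x_a)$ over all neighbors $a$ and non-neighbors $b$ of $i$ in $X$, with $\min\emptyset=\infty$.
\end{definition}

This is the distance to the nearest non-neighbor minus the distance to the farthest neighbor, as in \cite{maity2026}.

\subsection{Geometric Stability of Local Neighborhoods}

\begin{theorem}[Neighborhood Invariance; {\cite[Theorem~3]{maity2026}}]
\label{thm:neighborhood}
Let $X'$ be an $\varepsilon$-bounded perturbation of $X$, and let $\gamma_i>4\varepsilon$. Then $d(x_i',x_a')<d(x_i',x_b')$ for each original neighbor $a$ and original non-neighbor $b$. In particular, $N_k'(i)=N_k(i)$.
\end{theorem}

\begin{proof}
In the expression
\[
d(x_i,x_b)-d(x_i,x_a),
\]
replace the four arguments by their perturbed versions, one at a time. By the triangle inequality, each replacement changes the value by at most $\varepsilon$. The value starts above $4\varepsilon$, so it ends above $0$.
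\end{proof}

The constant $4$ thus counts arguments, with $x_i$ counted twice because it occurs twice.

\subsection{Probabilistic Robustness under Random Perturbations}

\begin{corollary}[Probabilistic Stability; {\cite[Corollary~4]{maity2026}}]
\label{cor:probabilistic}
If $X'$ is random and $r=\max_j d(x_j,x_j')$, then
\[
\Pr\bigl(N_k'(i)\ne N_k(i)\bigr)\le\Pr(r\ge\gamma_i/4).
\]
\end{corollary}

\begin{proof}
On each outcome with $r<\gamma_i/4$, apply Theorem~\ref{thm:neighborhood} with $\varepsilon=r$.
\end{proof}

\subsection{Stability of the Audit Score}

We now come to the main theorem, which assumes nothing about the margin or the size of the perturbation.

\begin{theorem}[Audit Stability via Neighborhood Replacement; {\cite[Theorem~6]{maity2026}}]
\label{thm:replacement}
If $\Phi$ is $L_\Phi$-Lipschitz and $|g_{ij}|\le M$ for all $j$, then
\[
|A_i(X)-A_i(X')|\le L_\Phi M|R_i|.
\]
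\end{theorem}

\begin{proof}
Exchange the departing neighbors for the arrivals that take their positions, one at a time. Each exchange uses two elements of $R_i$, so there are $|R_i|/2$ exchanges. Each moves one argument of $\Phi$ by at most $2M$, and hence moves the score by at most $2L_\Phi M$. The total change is therefore at most $L_\Phi M|R_i|$.
\end{proof}

\begin{corollary}[Audit Invariance and Mean Aggregation; {\cite[Corollaries~5 and~7]{maity2026}}]
\label{cor:mean}
If $N_k'(i)=N_k(i)$, then $A_i(X')=A_i(X)$ for every $\Phi$. If $\Phi$ is the arithmetic mean and $|g_{ij}|\le M$ for all $j$, then $|A_i(X)-A_i(X')|\le M|R_i|/k$.
\end{corollary}

\begin{proof}
In the first case there is nothing to exchange. In the second, take $L_\Phi=1/k$.
\end{proof}

\begin{remark}[Only the Cost of One Exchange Matters]
Suppose that exchanging one individual in a list always changes the score by at most $\Delta$. The proof of Theorem~\ref{thm:replacement} then gives $|A_i(X)-A_i(X')|\le\Delta|R_i|/2$, whether or not $\Phi$ is continuous. For the mean of scores in $[0,1]$ we may take $\Delta=1/k$. This gives $|R_i|/(2k)$, half of the bound used in the experiments of \cite{maity2026}.
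\end{remark}

\subsection{Audit Volatility}

\begin{definition}[Audit Volatility]
For a random perturbation $X'$, the \emph{volatility} of $i$ is $\kappa_i=\mathbb E\,|A_i(X)-A_i(X')|$.
\end{definition}

\begin{theorem}[Volatility Bound; {\cite[Theorem~8]{maity2026}}]
\label{thm:volatility}
With the hypotheses of Theorem~\ref{thm:replacement}, we have $\kappa_i\le L_\Phi M\,\mathbb E|R_i|$. For the arithmetic mean, $\kappa_i\le(M/k)\,\mathbb E|R_i|$.
\end{theorem}

\begin{proof}
Take expectations in Theorem~\ref{thm:replacement} and Corollary~\ref{cor:mean}.
\end{proof}

This recovers every theorem and corollary of \cite{maity2026}.

\section{Evaluation of the Simplification}

We report no new experiments. Table~\ref{tab:comparison} instead compares the intermediate statements in each treatment.

\begin{table}[ht]
\centering
\caption{Intermediate statements on the way to the two theorems.}
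\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
Treatment & Neighborhood invariance & Audit bound\\
\midrule
Maity \cite{maity2026} & distance bound (Lemma~1) & reduction to $\ell_1$ (Lemma~9)\\
 & margin bound (Lemma~2) & $\ell_1$ bound on score vectors (Lemma~10)\\
Sumiya \cite{sumiya2026}, Yuan et al.~\cite{yuan2026} & distance bound & ---\\
This paper & none & none\\
\bottomrule
\end{tabular}
\end{table}

Each of our proofs follows one real number through a sequence of changes. It does not estimate distances, radii, or score vectors separately and then combine the estimates, and the same reasoning serves for both theorems.

There are limits to the saving. Lemma~9 of \cite{maity2026} only restates the Lipschitz condition, and the appendix proof of invariance there needs only the distance bound. Fully expanded, our proof of Theorem~\ref{thm:neighborhood} uses the triangle inequality four times, as the earlier proofs do. What we remove is the intermediate structure, and we do not claim a new inequality.

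\section{Conclusion}

The stability guarantees for neighborhood-based audits follow from counting single changes. Four changes of size at most $\varepsilon$ give the margin criterion, and $|R_i|/2$ changes of size at most $2L_\Phi M$ give the audit bound. The statements about random perturbations follow by applying these two facts to each outcome.

\appendix

\section{Complements to the Stability Theorems}

The examples below lie on the real line and have $M>0$. Their scores are realized by taking $g(y,z)=z$ and letting $f$ return the desired score.

\subsection{The Matching Convention Cannot Be Dropped}
\label{app:order}

Theorem~\ref{thm:replacement} fails for general $\Phi$ under two natural alternatives to matching by identity. In both examples $k=2$ and $L_\Phi=1$, the audited point $x_4$ moves from $0$ to $1$, and the other points stay fixed.

\paragraph{Listing by distance.}
Let $(x_1,x_2,x_3)=(-2,3,10)$ have scores $(M,-M,0)$, and let $\Phi(z)=z_1$. The list changes from $(1,2)$ to $(2,1)$. The replacement set is empty, yet the score changes by $2M$.

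\paragraph{Listing by index.}
Let $(x_1,x_2,x_3)=(-2,\frac12,3)$ have scores $(M,-M,M)$, and let $\Phi(z)=z_1-z_2$. The list changes from $(1,2)$ to $(2,3)$. The score changes by $4M$, whereas $L_\Phi M|R_4|=2M$.

\medskip
For arbitrary listings, the proof of Theorem~\ref{thm:replacement} still gives the bound $2L_\Phi Mh$, where $h$ is the number of positions in which the lists differ.

\subsection{Sharpness of the Constants}

We add multiplicities to the collinear example of \cite[Lemma~2]{maity2026} and \cite[Proposition~1]{sumiya2026}. Fix $1\le m\le k$ and $0<\gamma\le4\varepsilon$, and put $x_i=0$. Place groups of $k-m$, $m$, and $m$ individuals at $-\varepsilon$, $-5\varepsilon$, and $5\varepsilon+\gamma$, with scores $0$, $-M$, and $M$, respectively. The first two groups form $N_k(i)$, and $\gamma_i=\gamma$.

Move $x_i$ right by $\varepsilon$ and every other point left by $\varepsilon$. The distances to the groups become $3\varepsilon$, $7\varepsilon$, and $3\varepsilon+\gamma$. If $\gamma=4\varepsilon$, the last two groups tie, so the strict conclusion of Theorem~\ref{thm:neighborhood} fails. If $\gamma<4\varepsilon$, the third group replaces the second. Then $|R_i|=2m$ and the mean changes by $2mM/k$, which is equality in Theorem~\ref{thm:replacement}.

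\subsection{Counting the Exchanges}

When $\gamma_i\le4\varepsilon$, the statement of Theorem~\ref{thm:neighborhood} gives no bound on $|R_i|$, but its proof does. Let $\rho_1\le\dots\le\rho_{n-1}$ be the distances from $x_i$ to the other points of $X$, ranked using the fixed tie-breaking rule, and set
\[
\gamma_{i,t}=\rho_{k+t}-\rho_{k+1-t},\qquad 1\le t\le T=\min(k,n-1-k).
\]
These are the separation thresholds of Shah and Wainwright \cite[Section~3.2]{shah2015}, applied to distances, and $\gamma_{i,1}=\gamma_i$.

\begin{corollary}[Geometric Bound on Replacement]
For an $\varepsilon$-bounded perturbation and $1\le t\le T$, if $|R_i|\ge2t$, then $\gamma_{i,t}\le4\varepsilon$. Hence, with the hypotheses of Theorem~\ref{thm:volatility} and $r=\max_j d(x_j,x_j')$,
\[
\kappa_i\le2L_\Phi M\sum_{t=1}^{T}\Pr(r\ge\gamma_{i,t}/4).
\]
\end{corollary}

\begin{proof}
At least $t$ individuals depart and at least $t$ arrive. So some departing $a$ has original rank at most $k+1-t$, and some arriving $b$ has original rank at least $k+t$. The difference $d(x_i,x_b)-d(x_i,x_a)$ is then at least $\gamma_{i,t}$. After its four arguments are perturbed it is at most $0$, because $b\in N_k'(i)$ and $a\notin N_k'(i)$. Thus $\gamma_{i,t}\le4\varepsilon$.

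Since $|R_i|/2$ is an integer between $0$ and $T$, we have $\mathbb E|R_i|=2\sum_{t=1}^T\Pr(|R_i|\ge2t)$. Apply the first claim to each outcome with $\varepsilon=r$, and substitute in Theorem~\ref{thm:volatility}.
\end{proof}

\end{document}
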